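# Linear time-periodic systems: Two-sided $\mathsf H_2$ bounds for model reduction through a time-invariant system

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear time-periodic (LTP) system in Floquet form can be reduced by reducing an associated linear time-invariant (LTI) system. Magruder, Gugercin and Beattie showed that, for input and output maps with harmonics up to order $N$, the LTP $\mathsf H_2$ error is at most $\sqrt{2N+1}$ times the LTI error.

For real systems with square-integrable input and output maps, we replace this estimate by a two-sided comparison of the optimal errors at each reduced order. Up to an absolute factor, the constants depend only on how far the Gramians of the full model depart from their means. The upper bound is achieved by refitting one map of the reduced model. Its constant is sharp, never exceeds $\sqrt{2N+1}$, and is bounded independently of $N$ in terms of the Floquet exponents. The lower bound holds against all stable periodic models of the same order and period. It is nontrivial when the Gramians dominate positive multiples of their means, and it is sharp up to an absolute factor. It rests on a result of separate interest: for a stable LTI system, periodic reduced models improve on LTI models of the same order by at most an absolute factor in $\mathsf H_2$.

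**Classification:** 93A15, 93C05, 47B10

## 1. Introduction

The object of this paper is a real single-input/single-output LTP system in Floquet form,

$$
\mathcal G:\quad \dot x(t)=Qx(t)+b(t)u(t),\qquad y(t)=c(t)^*x(t),\tag{1}
$$

written $\mathcal G=(Q,b,c^*)$. The matrix $Q\in\mathbb R^{n\times n}$ is Hurwitz, and $b,c$ are $T$-periodic and square integrable over a period. A star denotes the conjugate transpose, and $\bar f$ or $\langle f\rangle$ denotes the mean over a period. Let $E_r(\mathcal G)$ be the infimum of the $\mathsf H_2$ error over all real, stable, $T$-periodic models of order at most $r$. The state matrices of these models may depend on time.

Choose a real periodic vector function $\varphi$ with $\langle\varphi\varphi^*\rangle=I$ whose entries span a space containing those of $b$ and $c$. Writing $b=B\varphi$ and $c^*=\varphi^*C$ defines the *associated LTI system* $H=(Q,B,C)$. Each LTI model $\widetilde H=(\widetilde Q,\widetilde B,\widetilde C)$ of $H$ gives a periodic model

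$$
\widetilde{\mathcal G}=(\widetilde Q,\ \widetilde B\varphi,\ \varphi^*\widetilde C).\tag{2}
$$

Let $e_r(H)$ be the infimum of the $\mathsf H_2$ error over real, stable LTI models of order at most $r$.

If $b$ and $c$ are trigonometric polynomials of degree $N$, we may take $\varphi$ to be the real Fourier basis. Up to unitary changes of inputs and outputs, $H$ is then the system of Magruder, Gugercin and Beattie [1]. They proved, for $\widetilde H$ obtained by projection, that

$$
\|\mathcal G-\widetilde{\mathcal G}\|^2\le(2N+1)\,\|H-\widetilde H\|^2\tag{3}
$$

in the $\mathsf H_2$ norm. This bound deteriorates as harmonics are added. It also leaves open whether a good solution of the LTI problem is competitive among periodic models.

We address both points. Let $P(t)$ and $W(t)$ be the reachability and observability Gramians of $\mathcal G$. Let $\alpha_P,\alpha_W\in[0,1]$ be the largest numbers, and $\beta_P,\beta_W\ge1$ the smallest, such that

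$$
\alpha_P\bar P\le P(t)\le\beta_P\bar P,\qquad \alpha_W\bar W\le W(t)\le\beta_W\bar W\qquad\text{for all }t.\tag{4}
$$

Theorem 4.1 provides an absolute constant $C_0$ such that, for every $r$,

$$
\boxed{\ \frac{\alpha_P\alpha_W}{C_0}\,e_r(H)^2\ \le\ E_r(\mathcal G)^2\ \le\ \min\{\beta_P,\beta_W\}\,e_r(H)^2.\ }\tag{5}
$$

The upper constant is at most $2N+1$ in the setting of (3). It is always bounded in terms of the spectrum of $TQ$, so no Fourier truncation is needed. Section 5 shows that the upper bound is sharp and that the lower bound is sharp apart from $C_0$.

## 2. Background

### 2.1 Previous work on LTP systems and $\mathsf H_2$ approximation

Periodic Gramians and the periodic $\mathsf H_2$ norm are treated by Colaneri [2]. Zhou and Hagiwara [3] and Jovanović and Fardad [4] give methods for computing that norm. Padovan and Rowley [5] use Fourier representations of the Gramians for balanced truncation.

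Bender and Beattie [6] return to the associated LTI system and select dominant Floquet modes through an $\mathsf H_\infty$ estimate. Das, Krishnaswamy and Majhi [7] derive first-order $\mathsf H_2$ optimality conditions for time-varying models on a finite horizon. To our knowledge, neither an improvement of (3) nor a converse in terms of optimal errors has appeared.

Several of our tools are classical. The least-squares output map in Lemma 3.1 goes back to Wilson [8], and its time-varying form appears in [7]. Lemma 2.1 is a variant of the all-pass construction in Hankel-norm approximation [9, 10]. It is related to formulations of $\mathsf H_2$ reduction by rank-constrained matrix inequalities [11]. Lemma 3.4 adapts Cwikel's splitting by size [12] and dyadic Schatten-norm estimates of the kind used for Hankel operators [13].

### 2.2 Linear time-invariant systems

For systems, $\|\cdot\|$ is the $\mathsf H_2$ norm. For operators it is the operator norm, and $\|\cdot\|_p$ is the Schatten $p$-norm. Throughout Sections 2 and 3, systems are real and stable and may have several inputs and outputs.

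**Lemma 2.1.** *Let $H=(A,B,C)$ be an LTI system with reachability Gramian $P$. Suppose that $Z$ is symmetric, $AZ+ZA^*\le0$, and $P-Z$ has at most $r$ positive eigenvalues. Then $e_r(H)^2\le\operatorname{tr}CZC^*$.*

*Proof.* Let $Z_1>0$ solve $AZ_1+Z_1A^*=-I$. By treating $Z+\varepsilon Z_1$ and letting $\varepsilon\downarrow0$, we may assume that $X=P-Z$ is invertible and that $AZ+ZA^*=-DD^*$ with $D$ invertible. For $F=A-DD^*X^{-1}$ we have

$$FX+XF^*=-BB^*-DD^*<0 .$$

By the inertia theorem [14], $F$ has no imaginary eigenvalues, and its number of stable eigenvalues equals the number of positive eigenvalues of $X$.

For imaginary $z$, put $\Omega=(zI-F)^{-1}$, $K=D^*X^{-1}\Omega B$ and $J=D^*X^{-1}\Omega D$. The last equation gives $\Omega(BB^*+DD^*)\Omega^*=X\Omega^*+\Omega X$. Hence $KK^*+JJ^*=J+J^*$, that is,

$$KK^*=I-(I-J)(I-J)^*\le I .$$

By the resolvent identity,

$$H(z)-C(zI-F)^{-1}B=C(zI-A)^{-1}D\,K(z).$$

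The squared $L_2$ norm of the right side, with measure $d\omega/2\pi$, is at most $\operatorname{tr}CZC^*$. Orthogonal projection onto $\mathsf H_2$ fixes $H$ and replaces $C(zI-F)^{-1}B$ by its stable part, which is real and has order at most $r$. ∎

### 2.3 Linear time-periodic systems

A general periodic system $(A,B,C)$ has $A$ integrable and $B,C$ square integrable over a period. Its transition matrix $\Phi$ decays exponentially, and its squared norm is $\big\langle\int_{-\infty}^t\|C(t)\Phi(t,\tau)B(\tau)\|_2^2\,d\tau\big\rangle$.

For integrable periodic $R\ge0$, the equation

$$\dot Z=AZ+ZA^*+R\tag{6}$$

has the unique periodic solution $Z(t)=\int_{-\infty}^t\Phi(t,\tau)R(\tau)\Phi(t,\tau)^*d\tau$. The choice $R=BB^*$ gives $P$, and the squared norm of the system equals $\langle\operatorname{tr}CPC^*\rangle$. The Gramian $W$ is the periodic solution of $-\dot W=A^*W+WA+C^*C$. Averaging the derivative of $\operatorname{tr}WZ$ gives

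$$\langle\operatorname{tr}CZC^*\rangle=\langle\operatorname{tr}WR\rangle.\tag{7}$$

If $A$ is constant, averaging (6) gives $A\bar Z+\bar ZA^*=-\bar R$. In particular, the Gramians of the LTI system associated with (1) are $\bar P$ and $\bar W$.

The *dual* system is $(A(-t)^*,C(-t)^*,B(-t)^*)$. Duality preserves orders, norms and errors. It exchanges the two Gramians, with time reversed.

## 3. An $\mathsf H_2$ analysis of periodic reduced models

### 3.1 Gramians and optimal errors

We begin by eliminating the output map of a reduced model.

**Lemma 3.1.** *Let $\mathcal G=(A,B,C)$ and $\widetilde{\mathcal G}=(\widetilde A,\widetilde B,\widetilde C)$ be periodic systems with the same input and output dimensions. Let $\widetilde P$ be the reachability Gramian of $\widetilde{\mathcal G}$, and let $X$ be the periodic solution of $\dot X=AX+X\widetilde A^*+B\widetilde B^*$. Using the pseudoinverse, set*

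$$V=X\widetilde P^{\dagger},\qquad Z=P-V\widetilde PV^*,\qquad R=(B-V\widetilde B)(B-V\widetilde B)^* .$$

*Then $Z$ solves (6), and*

$$\|\mathcal G-\widetilde{\mathcal G}\|^2=\langle\operatorname{tr}WR\rangle+\big\langle\operatorname{tr}(\widetilde C-CV)\widetilde P(\widetilde C-CV)^*\big\rangle .\tag{8}$$

*Proof.* For $t\ge s$ we have $\widetilde P(t)\ge\widetilde\Phi(t,s)\widetilde P(s)\widetilde\Phi(t,s)^*$. The rank of $\widetilde P$ is therefore nondecreasing and periodic, hence constant. It follows that $V$ is absolutely continuous.

The joint Gramian of the two systems is positive semidefinite, so $X=V\widetilde P$. Consequently

$$\frac{d}{dt}(V\widetilde PV^*)=\dot XV^*+V\dot X^*-V\dot{\widetilde P}V^* .$$

Substituting the equations for $X$, $\widetilde P$ and $P$ gives (6). The squared error is the mean of $\operatorname{tr}(CPC^*-2CX\widetilde C^*+\widetilde C\widetilde P\widetilde C^*)$. Completing the square and applying (7) gives (8). ∎

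The matrix $R$ depends on neither output map. This makes optimal errors monotone in the Gramians.

**Lemma 3.2.** *Let $\mathcal G_i=(A,B_i,C_i)$, $i=1,2$, have Gramians satisfying $P_2\le pP_1$ and $W_2\le qW_1$ at all times, where $p,q>0$. Then*

$$E_r(\mathcal G_2)^2\le pq\,E_r(\mathcal G_1)^2 .$$

*For LTI systems, the same inequality holds with $e_r$ in place of $E_r$.*

*Proof.* Take any reduced model of $\mathcal G_1$ and replace its output map by $C_2V$. By (8), the result approximates $(A,B_1,C_2)$ with at most $q$ times the original squared error. The dual operation replaces $B_1$ by $B_2$ at the cost of a factor $p$. Both operations preserve time invariance when all data are constant. ∎

In particular, $e_r(H)$ does not depend on the choice of $\varphi$.

We next bound the oscillation of a Gramian. For a Hurwitz matrix $Q$ of size $n$, define

$$
\Delta=-2T\operatorname{tr}Q,\qquad
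\delta(Q)=T\max_j|\operatorname{Im}\lambda_j(Q)|+\tfrac54\Delta,\qquad
\kappa(Q)=\min\{n+\Delta,\ 1+\delta(Q)\}.
$$

Note that $\Delta=-2\log\det e^{QT}$ is determined by the monodromy matrix.

**Lemma 3.3.** *If $Z$ is the periodic solution of (6) with $A=Q$ and $R\ge0$, then*

$$(1-\delta(Q))\,\bar Z\le Z(t)\le\kappa(Q)\,\bar Z .$$

*Proof.* By adding $\varepsilon I$ to $R$ and passing to the limit, we may assume $\bar Z>0$. Change coordinates so that $\bar Z=I$. Then $Q+Q^*=-\bar R$, so $e^{Qa}$ is a contraction for $a\ge0$, and $T\operatorname{tr}\bar R=\Delta$. With $Y_\rho(a)=e^{Qa}R(t-\rho)e^{Q^*a}$ we have

$$
Z(t)=\int_0^T\sum_{j\ge0}Y_\rho(\rho+jT)\,d\rho,\qquad I=\int_0^T\frac1T\int_0^\infty Y_\rho(a)\,da\,d\rho .\tag{9}
$$

The function $h=\operatorname{tr}Y_\rho$ is nonincreasing, so $\sum_jh(\rho+jT)\le h(0)+T^{-1}\int_0^\infty h$. Integrating in $\rho$ gives $\operatorname{tr}Z(t)\le\Delta+n$.

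Now take $h=\xi^*Y_\rho\xi$ for a unit vector $\xi$. The function $\#\{j\ge0:\rho+jT\le a\}-a/T$ stays within $1/2$ of $1/2-\rho/T$. Integration by parts therefore gives

$$\Big|\sum_jh(\rho+jT)-\frac1T\int_0^\infty h\Big|\le\frac12h(0)+\frac12\int_0^\infty|h'| .$$

Integrate in $\rho$. The first term on the right contributes at most $\Delta/2$. By the Cauchy–Schwarz inequality and the second identity in (9), the other contributes at most $T|Q^*\xi|$. Thus $\|Z(t)-I\|\le\Delta/2+T\|Q\|$.

Write a unitary Schur form of $Q$ as $iD+U$, with $D$ real diagonal and $U$ upper triangular with real diagonal. Then

$$\sqrt2\,\|U\|_2\le\|U+U^*\|_2=\|\bar R\|_2\le\Delta/T .$$

Since $1/2+1/\sqrt2<5/4$, we obtain $\|Z(t)-I\|\le\delta(Q)$. ∎

### 3.2 Counting large eigenvalues

The lower bound in (5) requires an estimate for the number of large eigenvalues of a solution of (6). We first prove a discrete version. Operators on $\ell_2(\mathbb Z;\mathbb R^k)$ are regarded as block matrices, and $1_K$ is the coordinate projection onto $K\subset\mathbb Z$. The symbol $\lesssim$ denotes an inequality up to an absolute constant.

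**Lemma 3.4.** *Let $\Gamma$ be a bounded operator such that*

$$\|1_{\ge u}\Gamma1_{\le p}\|^2\le\frac1{u-p}\qquad(u>p).\tag{10}$$

*Let $V$ have finite rank, with $V_{p,s}=0$ for $p>s$, and put $F_j=1_{\ge j+2}\,\Gamma V\,1_{\le j}$. Then*

$$\sum_{j\in\mathbb Z}\#\{\text{singular values of }F_j\text{ greater than }1/4\}\lesssim\|V\|_2^2 .$$

*Proof.* **Dyadic decomposition.** For $l\ge0$, let $I_{l,q}=[q2^l,(q+1)2^l)\cap\mathbb Z$ and

$$D_l(j)=\{u:\lfloor u/2^l\rfloor\ge\lfloor j/2^l\rfloor+2\}.$$

The sets $D_l(j)$ decrease from $\{u\ge j+2\}$ to the empty set. The difference $D_l(j)\setminus D_{l+1}(j)$ consists of one or two intervals $I_{l,q}$, determined by $\lfloor j/2^l\rfloor$ and satisfying $q-\lfloor j/2^l\rfloor\in\{2,3\}$. Together these intervals form a partition $\mathcal K(j)$ of $\{u\ge j+2\}$. An interval of length $2^l$ belongs to $\mathcal K(j)$ for at most $2^{l+1}$ values of $j$.

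For $K=I_{l,q}$, put $\Gamma_K=1_K\Gamma1_{<(q-1)2^l}$. Since $V$ is triangular,

$$F_j=\sum_{K\in\mathcal K(j)}\Gamma_KV1_{\le j}.\tag{11}$$

We need two estimates. The first is

$$\sum_{|K|=2^l}\Gamma_K^*\Gamma_K\lesssim2^{-l}I .\tag{12}$$

Its left side equals $\Gamma^{(l)*}\Gamma^{(l)}$, where $\Gamma^{(l)}$ retains the entries $(u,p)$ of $\Gamma$ with $u\in D_l(p)$. The difference $\Gamma^{(m)}-\Gamma^{(m+1)}$ lies on two block diagonals, and its blocks have norm at most $2^{-m/2}$ by (10). Summing over $m\ge l$ proves (12).

The second estimate concerns a unit vector $x$ supported on $2^l$ consecutive integers:

$$\sum_{|K|=2^l}|\Gamma_Kx|^{3/2}\lesssim2^{-3l/4}.\tag{13}$$

Suppose the support lies in $I_{l,q}\cup I_{l,q+1}$. Only the intervals $K_i=I_{l,q+2+i}$ with $i\ge0$ contribute, and (12) handles $i=0$. By (10), $\sum_{i\ge2^m}|\Gamma_{K_i}x|^2\le2^{-m-l}$. Hölder's inequality bounds the contribution of $2^m\le i<2^{m+1}$ to (13) by $2^{-m/2}2^{-3l/4}$. Summing over $m$ proves (13).

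**Splitting $V$.** There are $2^l$ partitions of $\mathbb Z$ into intervals of length $2^l$. Let $\mathcal A_l$ be the average of the corresponding block-diagonal truncations. It multiplies the entry $(p,s)$ by $(1-|s-p|/2^l)_+$ and is a contraction in every Schatten norm.

Let $\sigma_i$ be the singular values of $V$. Write $V=V_l^>+V_l^\le$, where $V_l^>$ retains the singular components with $\sigma_i^2>2^l$. Then $V$ is the sum of

$$X_l^{(1)}=V-\mathcal A_lV,\qquad X_l^{(2)}=\mathcal A_lV_l^>,\qquad X_l^{(3)}=\mathcal A_lV_l^\le .$$

Insert this splitting into each term of (11), with $2^l=|K|$. This gives $F_j=F_j^{(1)}+F_j^{(2)}+F_j^{(3)}$.

**First part.** Let $v$ be a scalar column of $V$ with block index $s$, and let $v_i$ be its restriction to $2^i\le s-p<2^{i+1}$, for $i\ge0$. The corresponding column $x_l$ of $X_l^{(1)}$ is obtained by multiplying $v$ by $\min\{1,(s-p)/2^l\}$. This column enters $F_j^{(1)}$ only when $s\le j$. By (10), its total contribution to $\sum_j\|F_j^{(1)}\|_2^2$ is at most

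$$
\sum_l2^{l+1}|1_{\ge s}\Gamma x_l|^2
\le\sum_l2^{l+1}\Big(\sum_i\min\{1,2^{i+1-l}\}\,2^{-i/2}|v_i|\Big)^2
\le8\sum_l\Big(\sum_i2^{-|i-l|/2}|v_i|\Big)^2 .
$$

By Young's convolution inequality this is $\lesssim|v|^2$. Hence $\sum_j\|F_j^{(1)}\|_2^2\lesssim\|V\|_2^2$.

**Second part.** We use the inequality $\operatorname{tr}(\sum S_i)^{3/4}\le\sum\operatorname{tr}S_i^{3/4}$ for positive operators [15]. Suppose $X$ is block diagonal with blocks of length $2^l$. Then $XX^*=\sum s_i^2x_ix_i^*$, where the $s_i$ are its singular values and each unit vector $x_i$ is supported in one block. The trace inequality and (13) give

$$\sum_{|K|=2^l}\|\Gamma_KX\|_{3/2}^{3/2}\lesssim2^{-3l/4}\|X\|_{3/2}^{3/2}.$$

By convexity, the same sum for $X=X_l^{(2)}$ is $\lesssim2^{-3l/4}\|V_l^>\|_{3/2}^{3/2}$. The terms of $F_j^{(2)}$ have orthogonal ranges, so a second use of the trace inequality gives

$$
\sum_j\|F_j^{(2)}\|_{3/2}^{3/2}\le\sum_l2^{l+1}\sum_{|K|=2^l}\|\Gamma_KX_l^{(2)}\|_{3/2}^{3/2}
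\lesssim\sum_l2^{l/4}\sum_{\sigma_i^2>2^l}\sigma_i^{3/2}\lesssim\|V\|_2^2 .
$$

**Third part.** Write $X_l=X_l^{(3)}$. Let $S_l(j)$ be the sum of $X_l^*\Gamma_K^*\Gamma_KX_l$ over the intervals $K\in\mathcal K(j)$ of length $2^l$. By (12),

$$S_l(j)\lesssim2^{-l}X_l^*X_l,\qquad\sum_jS_l(j)\lesssim X_l^*X_l .$$

With $y_l=2^{-l/2}\|X_l\|_4^2$, it follows that

$$
\sum_j\|F_j^{(3)}\|_4^4\le2\sum_{l\le m}\sum_j\operatorname{tr}S_l(j)S_m(j)
\lesssim\sum_{l\le m}2^{-m}\operatorname{tr}(X_l^*X_lX_m^*X_m)
\le\sum_{l\le m}2^{-(m-l)/2}y_ly_m .
$$

The last sum is $\lesssim\sum_ly_l^2\le\sum_l2^{-l}\sum_{\sigma_i^2\le2^l}\sigma_i^4\le2\|V\|_2^2$.

By Weyl's inequality, the number of singular values of $F_j$ above $1/4$ is at most the total number of singular values of its three parts above $1/12$. The three Schatten estimates bound these counts. ∎

For a Hurwitz matrix $A$ and a real vector $v$, write $Z_v=\int_0^\infty e^{At}vv^*e^{A^*t}dt$. The next lemma passes from constant forcing terms in (6) to periodic ones.

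**Lemma 3.5.** *Let $A$ be Hurwitz, and let the constant matrices $S,W>0$ satisfy $AS+SA^*\le0$ and $A^*W+WA\le0$. Suppose that*

$$Z_v\le\Lambda\,(v^*Wv)\,S\qquad\text{for all real }v .\tag{14}$$

*Let $Z$ be the periodic solution of (6) with $R\ge0$, and let $\nu(t)$ count the eigenvalues of $S^{-1}Z(t)$ greater than $1/4$. Then*

$$\langle\nu\rangle\le C_1\Lambda\,\langle\operatorname{tr}WR\rangle$$

*with an absolute constant $C_1$.*

*Proof.* By changing coordinates and scaling $W$, we arrange $S=I$ and $\Lambda=1$. Then $e^{At}$ contracts both $|v|$ and $|v|_W=(v^*Wv)^{1/2}$. We first show that

$$|e^{At}v|^2\le\frac8t\,|v|_W^2\qquad(t>0).\tag{15}$$

For complex $v,w$, splitting $v$ into real and imaginary parts in (14) gives $\int_0^\infty|w^*e^{At}v|^2dt\le2|w|^2|v|_W^2$. For $z=\sigma+i\omega$ with $\sigma>0$, the Cauchy–Schwarz inequality then gives

$$|(zI-A)^{-1}v|\le\sigma^{-1/2}|v|_W .$$

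Plancherel's theorem and the two contraction properties give

$$\int_{\mathbb R}|(zI-A)^{-*}w|^2d\omega\le\frac\pi\sigma|w|^2,\qquad\int_{\mathbb R}|(zI-A)^{-1}v|_W^2\,d\omega\le\frac\pi\sigma|v|_W^2 .$$

Apply the pointwise bound to the middle resolvent factor, and the integral bounds to the outer factors, in

$$w^*e^{At}v=\frac1{\pi t^2}\int_{\mathbb R}e^{zt}\,w^*(zI-A)^{-3}v\,d\omega .$$

The result is $|w^*e^{At}v|\le e^{\sigma t}t^{-2}\sigma^{-3/2}|w||v|_W$. The choice $\sigma=1/t$ proves (15).

Now fix positive integers $L,m$, and put $h=T/L$ and $M=e^{Ah}$. Define

$$R_s=\int_{(s-1)h}^{sh}e^{A(sh-\tau)}R(\tau)e^{A^*(sh-\tau)}d\tau ,$$

together with $J=(I-M^*M)^{1/2}$ and $D=(W^{-1}-MW^{-1}M^*)^{1/2}$. The square roots exist by the contraction properties. Telescoping gives

$$\sum_{i\ge0}M^{*i}J^2M^i=I,\qquad\sum_{i\ge0}M^iD^2M^{*i}=W^{-1}.\tag{16}$$

With $\gamma^2=h/8$, set

$$\Gamma_{u,p}=\gamma JM^{u-p}D\quad(u>p),\qquad V_{p,s}=\gamma^{-1}DM^{*(s-p)}WR_s^{1/2}\quad(p\le s,\ 1\le s\le mL),$$

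and let all other entries vanish. By (16) and (15),

$$\|1_{\ge u}\Gamma1_{\le p}\|^2=\gamma^2\|M^{u-p}W^{-1/2}\|^2\le\frac1{u-p},$$

so (10) holds. Moreover,

$$\|V\|_2^2=\gamma^{-2}\sum_{s=1}^{mL}\operatorname{tr}WR_s\le\frac{8mT}h\langle\operatorname{tr}WR\rangle .$$

Equation (16) also gives $(\Gamma V)_{u,s}=JM^{u-s}R_s^{1/2}$ for $u>s$ and $1\le s\le mL$. For $1\le j\le mL$, the nonzero squared singular values of $F_j$ are therefore the nonzero eigenvalues of

$$M^2\big(Z(jh)-M^jZ(0)M^{*j}\big)M^{*2}.$$

Choose $h$ small and then $j_0$ large, independently of $m$, so that this matrix is within $1/8$ of $Z(t)$ whenever $j\ge j_0$ and $jh\le t\le(j+1)h$. For such $t$, the operator $F_j$ has at least $\nu(t)$ singular values above $1/4$. Lemma 3.4 gives

$$\int_{j_0h}^{mT}\nu(t)\,dt\lesssim mT\langle\operatorname{tr}WR\rangle .$$

Divide by $mT$ and let $m\to\infty$. ∎

### 3.3 Periodic reduced models of LTI systems

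Averaging a periodic approximation of an LTI system over time shifts produces a time-invariant approximation with no larger error. That operation does not preserve the order. The next theorem keeps the order and loses only a constant in the error.

**Theorem 3.6.** *There is an absolute constant $C_0$ such that every real, stable LTI system $H=(A,B,C)$ satisfies*

$$E_r(H)^2\le e_r(H)^2\le\min\{C_0,\kappa(A)\}\,E_r(H)^2$$

*for every period $T$ and every $r\ge0$.*

*Proof.* The first inequality is immediate. For the second, fix a periodic model of order at most $r$ and a number $\eta$ strictly greater than its squared error. Let $Z(t)$ be given by Lemma 3.1. Then $A\bar Z+\bar ZA^*\le0$ and $\operatorname{tr}C\bar ZC^*<\eta$.

By Lemma 3.3, $P-\kappa(A)\bar Z\le P-Z(t)$, and the right side has rank at most $r$. Lemma 2.1 gives $e_r(H)^2\le\kappa(A)\eta$. It remains to find $C_0$. For this we take $H$ minimal, with $P=I$.

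Let $\mathcal L$ be the space of square-integrable row functions on $(0,\infty)$, with one entry per input. Let $\Pi(t)$ be the orthogonal projection onto the span of the rows of $a\mapsto\widetilde\Phi(t,t-a)\widetilde B(t-a)$. Its rank is at most $r$.

Consider any minimal LTI system $H'=(A',B',C')$ with reachability Gramian $I$ and the same input and output dimensions as $H$. The isometry $\xi\mapsto\xi^*e^{A'a}B'$ identifies its state space with a subspace of $\mathcal L$. Let $Z'(t)$ be the matrix of Lemma 3.1 for $H'$ and our fixed periodic model. It is the compression of $I-\Pi(t)$ to that subspace.

Thus $\operatorname{tr}C'Z'(t)C'^*$ is the sum of the squared distances from the rows of the impulse response of $H'$ to the range of $\Pi(t)$. The triangle inequality gives

$$\langle\operatorname{tr}C'Z'C'^*\rangle^{1/2}\le\sqrt\eta+\|H-H'\| .\tag{17}$$

**Step 1: an intermediate model.** The positive operator $\bar\Pi$ has trace at most $r$. Let $\mathcal E$ be the span of its eigenvectors with eigenvalues above $3/4$, and put $w=\dim\mathcal E$.

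The matrix $I-4\bar Z$ is a compression of $4\bar\Pi-3I$, so it has at most $w$ positive eigenvalues. By Lemma 2.1, there is a minimal LTI system $H'$ of order $k\le w$ with $\|H-H'\|\le2\sqrt\eta$.

If $k\le r$, we are done. Otherwise put $d=w-r>0$ and normalize $H'$ as above. By (17),

$$\langle\operatorname{tr}C'Z'C'^*\rangle\le9\eta .\tag{18}$$

**Step 2: a lower bound on a count.** Let $\mathcal S\subset\mathcal L$ have dimension $j$, where $r<j\le w$. Let $\nu_{\mathcal S}(t)$ count the eigenvalues above $1/2$ of the compression of $I-\Pi(t)$ to $\mathcal S$. We claim that

$$\langle\nu_{\mathcal S}\rangle\ge d/2 .\tag{19}$$

Choose $\mathcal N\subset\mathcal E\cap\mathcal S^\perp$ of dimension $w-j$. Let $m(t)$ count the eigenvalues above $1/2$ of the compression of $\Pi(t)$ to $\mathcal N$. The trace of this compression is at most $(w-j+m(t))/2$, and its mean is at least $3(w-j)/4$. Hence $\langle m\rangle\ge(w-j)/2$.

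Fix $t$. There is a subspace $\mathcal S_t\subset\mathcal S$ of dimension $j-\nu_{\mathcal S}(t)$ on which $|x|^2\le2|\Pi x|^2$. There is also a subspace $\mathcal N_t\subset\mathcal N$ of dimension $m(t)$ on which $|y|^2<2|\Pi y|^2$ for $y\ne0$.

Suppose that $x\in\mathcal S_t$, $y\in\mathcal N_t$ and $\Pi x=-\Pi y=z$. If $y\ne0$, then

$$4|z|^2=|\Pi(x-y)|^2\le|x|^2+|y|^2<4|z|^2,$$

which is impossible. So $y=0$, and then $x=0$. Thus $\Pi(t)$ is injective on $\mathcal S_t\oplus\mathcal N_t$, which gives $j-\nu_{\mathcal S}(t)+m(t)\le r$. Averaging yields $\langle\nu_{\mathcal S}\rangle\ge j-r+(w-j)/2\ge d/2$.

**Step 3: removing the remaining states.** Let $W'>0$ be the observability Gramian of $H'$, and put $\lambda=d/(100C_1\eta)$. On the cone of symmetric $Y$ with $A'Y+YA'^*\le0$, consider

$$\Psi(Y)=\sum_{i=1}^{k-r}\log\max\{1,\mu_i(Y)\}-\lambda\operatorname{tr}C'YC'^* ,$$

where $\mu_1\ge\dots\ge\mu_k\ge0$ are the eigenvalues. By (7) and $W'>0$, the trace term dominates a positive multiple of $\|Y\|$ on this cone. Hence $\Psi$ has a maximizer $Y_0$. The inequality $\Psi(Y_0)\ge\Psi(Y_0/2)$ gives

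$$\operatorname{tr}C'Y_0C'^*\le2d/\lambda=200C_1\eta .\tag{20}$$

We claim that $\mu_{k-r}(Y_0)>1$. Suppose not, and put $S=I+Y_0$, so that $A'S+SA'^*\le0$. For real $v\ne0$, form $Z_v$ with the matrix $A'$, and let $\theta$ be the largest eigenvalue of $S^{-1}Z_v$. Then $3Z_v/\theta\ge uu^*$ for some $u$ with $u^*S^{-1}u=3$. In particular, $\det(S+uu^*)=4\det S$.

By interlacing, the intervals $[\mu_i(Y_0),\mu_i(Y_0+uu^*)]$ have disjoint interiors. Their total measure with respect to $d\mu/(1+\mu)$ is $\log4$, of which at most $\log2$ lies in $[0,1]$. Their parts in $(1,\infty)$ therefore have total measure at least $\log2$ with respect to $d\mu/\mu$. Only indices $i\le k-r$ contribute to these parts, because $\mu_{k-r}(Y_0)\le1$.

Adding $3Z_v/\theta$ to $Y_0$ thus increases the first term of $\Psi$ by at least $\log2$. Maximality forces $3\lambda\,v^*W'v/\theta\ge\log2$, and so

$$Z_v\le\theta S\le5\lambda\,(v^*W'v)\,S .$$

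Let $\nu(t)$ count the eigenvalues of $S^{-1}Z'(t)$ above $1/4$. Lemma 3.5, together with (7) and (18), gives

$$\langle\nu\rangle\le45C_1\lambda\eta<d/2 .$$

On the other hand, let $\mathcal S$ be spanned by the eigenvectors of $Y_0$ with eigenvalues at most $1$. Then $r<\dim\mathcal S\le w$, and $S\le2I$ on $\mathcal S$. The min–max principle gives $\nu(t)\ge\nu_{\mathcal S}(t)$. This contradicts (19) and proves the claim.

Consequently $I-Y_0$ has at most $r$ positive eigenvalues. Lemma 2.1 and (20) give $e_r(H')^2\le200C_1\eta$, and therefore

$$e_r(H)\le\big(2+\sqrt{200C_1}\big)\sqrt\eta .$$

Taking the infimum over $\eta$ and over periodic models proves the theorem with $C_0=(2+\sqrt{200C_1})^2$. ∎

## 4. A two-sided model reduction framework for LTP systems

### 4.1 Connecting the LTP and LTI reduction problems

We can now prove the main result.

**Theorem 4.1.** *Let $\mathcal G$ be as in (1), with $Q$ Hurwitz and $b,c$ square integrable, and let $H$ be its associated LTI system. With the constants in (4), put $\alpha=\alpha_P\alpha_W$ and $\beta=\min\{\beta_P,\beta_W\}$.*

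1. *Let $\widetilde H$ be any real, stable LTI model of $H$, and define $\widetilde{\mathcal G}$ by (2). A least-squares refit of either its input map or its output map gives a model $\widehat{\mathcal G}$, with the same state matrix, such that*
$$\|\mathcal G-\widehat{\mathcal G}\|\le\min\big\{\|\mathcal G-\widetilde{\mathcal G}\|,\ \sqrt\beta\,\|H-\widetilde H\|\big\}.\tag{21}$$
*The output map is refitted if $\beta_W\le\beta_P$, and the input map otherwise.*

2. *For every $r\ge0$,*
$$\frac{\alpha}{\min\{C_0,\kappa(Q)\}}\,e_r(H)^2\le E_r(\mathcal G)^2\le\beta\,e_r(H)^2 .\tag{22}$$

3. *The constants satisfy $\alpha_P,\alpha_W\ge1-\delta(Q)$ and $\beta\le\kappa(Q)$. If either $b$ or $c$ is a trigonometric polynomial of degree $N$, then also $\beta\le2N+1$.*

*Proof.* (1) By duality, we may assume $\beta=\beta_W$. Consider the difference of the systems $(Q,B\varphi,C)$ and $(\widetilde Q,\widetilde B\varphi,\widetilde C)$. Its state and output matrices are constant. Since $\langle\varphi\varphi^*\rangle=I$, the mean of its reachability Gramian is the reachability Gramian of $H-\widetilde H$. Its norm is therefore exactly $\|H-\widetilde H\|$.

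Apply Lemma 3.1 to this pair, obtaining $V$ and $R$. The first system has observability Gramian $\bar W$, so

$$\langle\operatorname{tr}\bar WR\rangle\le\|H-\widetilde H\|^2 .$$

Define $\widehat{\mathcal G}=(\widetilde Q,\widetilde B\varphi,c^*V)$. The matrices $V$ and $R$ do not depend on the output maps, so (8) gives

$$\|\mathcal G-\widehat{\mathcal G}\|^2=\langle\operatorname{tr}WR\rangle\le\beta_W\langle\operatorname{tr}\bar WR\rangle\le\beta_W\|H-\widetilde H\|^2 .$$

The same identity shows that $\|\mathcal G-\widehat{\mathcal G}\|\le\|\mathcal G-\widetilde{\mathcal G}\|$.

(2) The upper bound follows from part 1. For the lower bound we may assume $\alpha>0$. Regard $H$ as a periodic system. Its Gramians satisfy $\bar P\le P(t)/\alpha_P$ and $\bar W\le W(t)/\alpha_W$. Lemma 3.2 gives $E_r(H)^2\le E_r(\mathcal G)^2/\alpha$, and Theorem 3.6 completes the argument.

(3) The spectral bounds follow from Lemma 3.3 and its dual. If $b$ has degree $N$, write $b=B_N\varphi_N$ in the real orthonormal Fourier basis. Since $|\varphi_N(t)|^2=2N+1$, we have $b(t)b(t)^*\le(2N+1)\langle bb^*\rangle$. Hence $P(t)\le(2N+1)\bar P$. The case of $c$ is dual. ∎

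For example, if the Floquet exponents lie in the strip $|\operatorname{Im}\lambda|\le\pi/T$, then

$$\beta\le1+\pi+\tfrac52\,\big|\log\det e^{QT}\big|,$$

however many harmonics $b$ and $c$ contain.

### 4.2 Consequences for model reduction

The estimate for the model used in [1] can also be strengthened without refitting. In this case the constant depends on the reduced poles.

**Corollary 4.2.** *Let $\widetilde Q$ be Hurwitz, and put $Q_e=\operatorname{diag}(Q,\widetilde Q)$. The model (2) satisfies*

$$(1-\delta(Q_e))\,\|H-\widetilde H\|^2\le\|\mathcal G-\widetilde{\mathcal G}\|^2\le\kappa(Q_e)\,\|H-\widetilde H\|^2 .$$

*In particular, the factor in (3) may be replaced by $\min\{2N+1,\kappa(Q_e)\}$.*

*Proof.* Let $P_e$ and $c_e^*$ be the reachability Gramian and the output map of $\mathcal G-\widetilde{\mathcal G}$. The squared LTP and LTI errors are $\langle c_e^*P_ec_e\rangle$ and $\langle c_e^*\bar P_ec_e\rangle$, respectively. Apply Lemma 3.3. ∎

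The two-sided estimate also transfers near-optimality from the LTI problem to the LTP problem.

**Corollary 4.3.** *Suppose that $\widetilde H$ has order at most $r$ and $\|H-\widetilde H\|\le\gamma\,e_r(H)$. If $\alpha>0$, then*

$$\|\mathcal G-\widehat{\mathcal G}\|\le\gamma\sqrt{C_0\beta/\alpha}\ E_r(\mathcal G).$$

*If $\delta=\delta(Q)<1$, then*

$$\|\mathcal G-\widehat{\mathcal G}\|\le\gamma\,\frac{1+\delta}{1-\delta}\,E_r(\mathcal G).$$

*Proof.* Combine (21) with the lower bound in (22). For the second assertion, use $\beta\le\kappa(Q)\le1+\delta$ and $\alpha\ge(1-\delta)^2$. ∎

For fixed $Q$, we have $\delta\to0$ as $T\to0$. The two optimal errors are then asymptotically equal, uniformly in $b$, $c$ and $r$.

The construction is summarized below.

> **Algorithm 1. LTP reduction with one refitted map.** The input is $\mathcal G=(Q,b,c^*)$ and an order $r$.
>
> 1. Compute $\beta_P$ and $\beta_W$. If $\beta_P<\beta_W$, carry out the remaining steps for the dual system and dualize the result.
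> 2. Form $H$ and compute a stable LTI model $(\widetilde Q,\widetilde B,\widetilde C)$ of order $r$. Put $\widetilde b=\widetilde B\varphi$.
> 3. Find the periodic solutions of $\dot X=QX+X\widetilde Q^*+b\widetilde b^*$ and $\dot{\widetilde P}=\widetilde Q\widetilde P+\widetilde P\widetilde Q^*+\widetilde b\widetilde b^*$.
> 4. Return $\widehat{\mathcal G}=(\widetilde Q,\ \widetilde b,\ c^*X\widetilde P^\dagger)$, which satisfies (21).

For trigonometric data, Step 3 reduces to finitely many Sylvester equations. The refitted map need not be a trigonometric polynomial. Step 2 may use IRKA [16], as in [1], whenever it returns a stable model. IRKA does not by itself certify the factor $\gamma$ in Corollary 4.3.

## 5. Examples

We give analytic examples that test each constant.

### 5.1 Sharpness of the two-sided bound

Let $\mathcal G$ be the sum of $r+1$ first-order systems $(-a_i,b_i,c_i)$ of two kinds.

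- A *slow* mode has $b_i=c_i=1$ and $a_i\to0$.
- A *fast* mode has $b_i=\sqrt{2a_if_i}$, $c_i=\sqrt{g_i}$ and $a_i\to\infty$. Here $f_i,g_i$ are fixed positive periodic step functions of mean one.

Let every ratio $a_i/a_j$ with $i\ne j$ tend to $0$ or $\infty$. For a fast mode, $\bar P_{ii}=1$. Also $P_{ii}\to f_i$ and $W_{ii}/\bar W_{ii}\to g_i$, boundedly and almost everywhere, and their maxima and minima converge as well.

The ratio $|P_{ij}|/\sqrt{P_{ii}P_{jj}}$ is at most a fixed multiple of $\sqrt{a_ia_j}/(a_i+a_j)$, which tends to zero. The same holds for $W$. Each Gramian therefore lies between $1-o(1)$ and $1+o(1)$ times its diagonal part, uniformly in time. By Lemma 3.2, the optimal errors agree, up to a factor $1+o(1)$, with those obtained by giving each mode its own input and output.

For this decoupled system, the $r+1$ rows of the impulse response at time $t$ are orthogonal. The rows of an order-$r$ model span at most $r$ dimensions. The Eckart–Young theorem gives

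$$
E_r(\mathcal G)^2\ge(1-o(1))\big\langle\min_ic_i^2P_{ii}\big\rangle,\qquad
e_r(H)^2\ge(1-o(1))\min_i\langle c_i^2\rangle\bar P_{ii}.\tag{23}
$$

If there is a fast mode, then $e_r(H)^2\to1$: the lower bound tends to $1$, and discarding that mode costs exactly $1$.

**The upper bound.** Take $r$ slow modes and one fast mode with $f_0=g_0=f$. Then $\beta_P,\beta_W\to\max f$, while (23) gives $E_r(\mathcal G)^2\ge\langle f^2\rangle-o(1)$.

Let $f$ take the two values $\beta_0>1$ and $\varepsilon$. As $\varepsilon\downarrow0$, we have $\langle f^2\rangle\to\beta_0$. Thus the factor $\beta$ in (22) cannot be decreased, at any order $r$ or any level $\beta_0$.

**The lower bound.** Let $r\ge1$ and $p,q\in(0,1]$. Take $r-1$ slow modes and two fast modes. Let $(f_0,g_0)$ equal $(2-p,2-q)$ on the first half-period and $(p,q)$ on the second. Let $(f_1,g_1)$ be its translate by $T/2$. Then $\alpha_P\to p$ and $\alpha_W\to q$.

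Keep the slow modes, and add one state that has the coefficients of mode $0$ on the first half-period and those of mode $1$ on the second. Its reachability Gramian is at most $2$. For inputs since the last switch, its impulse response agrees with that of the selected mode. The contribution of earlier inputs decays exponentially, and its mean tends to zero.

The remaining error is the output of the unselected mode, for which $c_i^2P_{ii}\to pq$. Hence

$$E_r(\mathcal G)^2\le(1+o(1))\,\alpha_P\alpha_W\,e_r(H)^2 .$$

The lower bound in (5) is therefore sharp up to $C_0$. When $\alpha$ is small, the LTI problem can indeed be much harder than the periodic one.

### 5.2 Dependence on the number of harmonics

Take $n=1$, $Q=-a$ and $b(t)=c(t)=\sum_{|j|\le N}e^{2\pi ijt/T}$. Then $\Delta=2aT$, and $b^2$ has Fourier coefficients $2N+1-|m|$ for $|m|\le2N$. Evaluating $\int_0^\infty e^{-2as}\langle b(t)^2b(t-s)^2\rangle\,ds$ gives

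$$\frac{\|\mathcal G\|^2}{\|H\|^2}=\sum_{|m|\le2N}\Big(1-\frac{|m|}{2N+1}\Big)^2\frac{\Delta^2}{\Delta^2+4\pi^2m^2}.$$

Each term with $|m|\le\min\{N,\Delta/2\pi\}$ is at least $1/8$. Together with Theorem 4.1 at $r=0$, this yields

$$\frac1{64}\min\{2N+1,1+\Delta\}\le\frac{\|\mathcal G\|^2}{\|H\|^2}\le\min\{2N+1,1+\Delta\}.$$

Consequently, among systems with Floquet exponents in $|\operatorname{Im}\lambda|\le\pi/T$, the best upper constant depending only on $N$ and $\Delta$ is $\min\{2N+1,1+\Delta\}$, up to absolute factors.

### 5.3 A heat equation with a moving source

In the heat model of [1], the source moves but the sensor is fixed. Thus $c$ and $W$ are constant, and $\beta=1$. For a projected model the reduced output map is constant too. The first step in the proof of Theorem 4.1 then gives $\|\mathcal G-\widetilde{\mathcal G}\|=\|H-\widetilde H\|$. For this model, (3) overestimates the squared error by exactly the factor $2N+1$.

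### 5.4 A lightly damped oscillator

Put $\omega_0=2\pi/T$, and let $H$ have impulse response $e^{-\varepsilon t}\cos\omega_0t$. As $\varepsilon\downarrow0$, we have $\|H\|^2\sim1/(4\varepsilon)$. A real first-order LTI model with pole $-a$ lowers the squared error by at most $2aH(a)^2\le1/\omega_0$. Hence $e_1(H)^2\sim1/(4\varepsilon)$.

The first-order periodic model $(-\varepsilon,\cos\omega_0t,\cos\omega_0t)$ leaves the error kernel $\sin(\omega_0t)\,e^{-\varepsilon(t-\tau)}\sin(\omega_0\tau)$. Its squared norm is asymptotic to $1/(8\varepsilon)$. Any admissible constant in Theorem 3.6 therefore satisfies $C_0\ge2$.

## 6. Conclusions

For real, stable LTP systems in Floquet form, the oscillation of the Gramians controls the relation between periodic model reduction and its LTI counterpart. The factor $2N+1$ in the squared-error bound of [1] can be replaced by the sharp constant $\min\{\beta_P,\beta_W\}$ after one map is refitted. A converse holds at the same reduced order, with optimal dependence on $\alpha_P\alpha_W$.

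The proof gives a large value for $C_0$, and we know only that the best value is at least $2$. The method also assumes that a Floquet form is available. Whether comparable guarantees hold for the partial Floquet transformations of [6] remains open.

## References

1. C. C. Magruder, S. Gugercin and C. A. Beattie, *Linear time-periodic dynamical systems: An $\mathsf H_2$ analysis and a model reduction framework*, arXiv:1706.03248 (2017).
2. P. Colaneri, *Continuous-time periodic systems in $H_2$ and $H_\infty$. Part I: Theoretical aspects*, Kybernetika 36 (2000), 211–242.
3. J. Zhou and T. Hagiwara, *$H_2$ and $H_\infty$ norm computations of linear continuous-time periodic systems via the skew analysis of frequency response operators*, Automatica 38 (2002), 1381–1387.
4. M. R. Jovanović and M. Fardad, *$H_2$ norm of linear time-periodic systems: A perturbation analysis*, Automatica 44 (2008), 2090–2098.
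5. A. Padovan and C. W. Rowley, *Continuous-time balanced truncation for time-periodic fluid flows using frequential Gramians*, arXiv:2208.13245 (2022).
6. S. Bender and C. Beattie, *Partial Floquet transformation and model order reduction of linear time-periodic systems*, arXiv:2508.00221 (2025).
7. K. Das, S. Krishnaswamy and S. Majhi, *An iterative scheme for finite horizon model reduction of continuous-time linear time-varying systems*, arXiv:2309.00921 (2023).
8. D. A. Wilson, *Optimum solution of model-reduction problem*, Proc. IEE 117 (1970), 1161–1165.
9. V. M. Adamjan, D. Z. Arov and M. G. Kreĭn, *Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem*, Math. USSR-Sb. 15 (1971), 31–73.
10. K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control 39 (1984), 1115–1193.
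11. M. Kanno, *$H_2$ model reduction using LMIs*, Proc. 44th IEEE Conference on Decision and Control (2005), doi:10.1109/CDC.2005.1583103.
12. M. Cwikel, *Weak type estimates for singular values and the number of bound states of Schrödinger operators*, Ann. of Math. 106 (1977), 93–100.
13. V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.
14. A. Ostrowski and H. Schneider, *Some theorems on the inertia of general matrices*, J. Math. Anal. Appl. 4 (1962), 72–84.
15. C. A. McCarthy, *$c_p$*, Israel J. Math. 5 (1967), 249–271.
16. S. Gugercin, A. C. Antoulas and C. Beattie, *$\mathcal H_2$ model reduction for large-scale linear dynamical systems*, SIAM J. Matrix Anal. Appl. 30 (2008), 609–638.
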